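\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{The Limits of Smoothness for Diffusion Models on Gaussian Mixtures:
Rigidity and a Sharp $k^2$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

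\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for diffusion models often assume that the score is globally Lipschitz at every time, and Gaussian mixtures are the usual example offered in support. Liang, Shi, Song and Zhou bounded the Lipschitz constant for a $k$-mixture independently of $k$, but only on a bounded region where the density is not small. In this paper, we determine what remains true on all of $\R^d$. We show that the log-density Hessian of a Gaussian mixture grows like $1$, $R$ or $R^2$ on the ball of radius $R$, according to an explicit criterion that does not depend on time. The bounded case is rigid: an $L$-Lipschitz score stays within $2k\sqrt{\pi L}$ of the score of a single component. We then prove that, for covariances at most $I$, diffusion can increase the Lipschitz constant by a factor of order $k^2$ and no more. The upper bound is dimension-free and extends to strongly log-concave components, and an equal-weight Gaussian mixture in the plane matches it. Finally, although finiteness of the constant can be decided in polynomial time, its value is NP-hard to approximate within $2^{k^c}$ for every fixed $c$.
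\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion models~\cite{hja20,ssk21} generate samples by reversing a noising process with marginals $p_t$. Several basic convergence theorems assume that the score $\nabla\log p_t$ is Lipschitz on $\R^d$, either at all times~\cite{ccl22,cll23,ccl23} or at time zero~\cite[Theorem 5]{cll23}. Liang, Shi, Song and Zhou~\cite{lssz24} proposed to make these assumptions concrete for Gaussian mixtures, which the noising process preserves.

\begin{fact}[Lemma 3.2 in \cite{lssz24}]\label{fac:closure}
If $x\sim\sum_{i=1}^k\alpha_i\N(\mu_i,\Sigma_i)$ and $z\sim\N(0,I)$ are independent, then $ax+bz\sim\sum_{i=1}^k\alpha_i\N(a\mu_i,a^2\Sigma_i+b^2I)$.
\end{fact}

They derive a closed-form Lipschitz bound with no dependence on $k$, and substitute it into five solver guarantees. However, their bound applies to points within distance $R$ of the means at which $p_t\ge\gamma$, and it contains the factor $R^2/\gamma^2$. The solver guarantees need a bound at every point. This leaves three questions. When does a global bound exist? Can smoothness of the data be carried through the diffusion at a cost independent of $k$? Can an explicit formula be tight?

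\paragraph{Our contribution:}
\begin{itemize}
\item We characterize the Gaussian mixtures with a globally Lipschitz score, and find the exact growth order of the Hessian for all others (Theorem~\ref{thm:types}). For those others, no amount of noise makes the score Lipschitz.
\item We prove a lower bound on the Lipschitz constant of every Gaussian mixture, in terms of the uniform distance between its score and the score of one component (Theorem~\ref{thm:rigid}). Its dependence on $k$ is optimal.
\item We show that the worst-case increase of the Lipschitz constant along the diffusion is $\Theta(k^2)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower:informal}). The dimension, the means and the weights play no role.
\item We show that, unless $\mathsf{P}=\mathsf{NP}$, no efficiently computable bound is tight even up to a factor $2^{k^c}$ (Theorem~\ref{thm:hard:informal}). This holds for equal weights and nearly standard components.
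\end{itemize}

\paragraph{Other studies of the global smoothness of mixtures.}
The closest work is by He and Zhang~\cite{hz25}. They construct densities with an $O(1)$-Lipschitz score whose Lipschitz constant becomes arbitrarily large along the Ornstein--Uhlenbeck process, and ask under what conditions smoothness is preserved. They give partial results for Gaussian mixtures, and observe that smoothness can fail when covariances differ. Our $k^2$ law answers their question for mixtures with a bounded number of strongly log-concave components, with the optimal dependence on that number.

The score is known to be globally Lipschitz for a common covariance (see, e.g., \cite[Proposition 4.1]{go25}), for spherical components~\cite[Lemma A.2]{srv25}, and in dimension one~\cite[Example 2.6]{bp24}. The same conclusion is sometimes stated for arbitrary covariances, as in~\cite[Remark 4.2]{go25} and~\cite[Appendix C.1.2]{hck26}. Theorem~\ref{thm:types} gives its exact range of validity.

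\begin{table}[!ht]
\centering
\begin{tabular}{lll}
Quantity & Answer & Reference\\ \hline
Hessian on the ball of radius $R$ & $\Theta(1)$, $\Theta(R)$ or $\Theta(R^2)$ & Theorem~\ref{thm:types}\\
Worst distance to a component score & $\Theta(k\sqrt L)$ & Theorems~\ref{thm:rigid}, \ref{thm:lower:formal}\\
Worst increase of $L$ along the diffusion & $\Theta(k^2)$ & Theorems~\ref{thm:upper}, \ref{thm:lower:informal}\\
Deciding whether $L<\infty$ & polynomial time & Theorem~\ref{thm:types}\\
Approximating $L$ within $2^{k^c}$ & NP-hard & Theorem~\ref{thm:hard:informal}
\end{tabular}
\caption{Our results on the global Lipschitz constant $L$ of the score of a $k$-mixture of Gaussians. The third row is for covariances at most $I$.}
\end{table}

\section{Related Work}\label{sec:related}

\noindent{\bf Diffusion models without global smoothness.}
Many analyses avoid a global Lipschitz assumption~\cite{bddd24}, or use Hessian bounds that hold with high probability~\cite{lcw25,jzl25}. For spherical mixtures, those bounds are logarithmic in $k$. We study the global constant, which is the one required by the theorems that~\cite{lssz24} applies.

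\smallskip
\noindent{\bf Log-concavity along the heat flow.}
The heat flow preserves log-concavity~\cite{pre73}. Conforti~\cite{con24} showed that it preserves a class of weakly log-concave functions, and \cite{go25} applied this to diffusion models. Brigati and Pedrotti~\cite{bp24} proved Hessian bounds for log-Lipschitz perturbations of strongly log-concave measures. These works assume that the failure of concavity is bounded over long distances. Our key new step, Lemma~\ref{lem:slope}, derives such a bound from smoothness and the number of components alone. We then propagate it in the spirit of~\cite{con24,bp24}, using Maurey's Pr\'ekopa--Leindler argument~\cite{mau91}.

\smallskip
\noindent{\bf Hardness of convexity.}
Deciding convexity of a quartic polynomial is NP-hard~\cite{aopt13}. Our reduction starts from the standard encoding of cliques by copositive matrices~\cite{ms65,dkp02}, and turns it into the question of whether one Gaussian is hidden under the others.

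\smallskip
\noindent{\bf Roadmap.}
Section~\ref{sec:mixture} states our results on a fixed mixture. Section~\ref{sec:diffusion} recalls the forward process and the two smoothness assumptions. Section~\ref{sec:main} presents the $k^2$ law and its application. Section~\ref{sec:tools} lists the results we import, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Lipschitz Constant of a Mixture of Gaussians}\label{sec:mixture}

\noindent{\bf Notations.}
We write $[k]=\{1,\dots,k\}$, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The Euclidean norm is $\|\cdot\|_2$, the spectral norm is $\|\cdot\|$, the largest eigenvalue is $\lambda_{\max}$, and $\preceq$ is the positive semidefinite order. The quadratic Wasserstein distance is $W_2$. The global Lipschitz constant of the score of a positive $C^2$ density $p$ is
\[
L(p):=\sup_{x\in\R^d}\|\nabla^2\log p(x)\|\in(0,\infty].
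\]
A $k$-mixture of Gaussians is $p=\sum_{i=1}^k\alpha_iN_i$, where $\alpha_i>0$, $\sum_i\alpha_i=1$, and $N_i$ is the density of $\N(\mu_i,\Sigma_i)$ with $\Sigma_i\succ0$. We put $\sigma_{\max}:=\max_i\|\Sigma_i\|$. We write $p_t$ for the Ornstein--Uhlenbeck marginals started from $p_0=p$ (Section~\ref{sec:diffusion}).

\smallskip
\noindent{\bf Three types of mixtures.}

\begin{definition}[Type]\label{def:type}
A mixture is \emph{nested} if one of its covariances, denoted $\Sigma_*$, satisfies $\Sigma_*\succeq\Sigma_j$ for all $j$. In this case let $S:=\{i:\Sigma_i=\Sigma_*\}$. The mixture has
\begin{itemize}
\item \emph{type $0$} if it is nested and
\begin{align}\label{eq:hull}
\mu_j\in\conv\{\mu_i:i\in S\}+\range(\Sigma_*-\Sigma_j)\quad\text{for all }j\in[k];
\end{align}
\item \emph{type $1$} if it is nested and Eq.~\eqref{eq:hull} fails;
\item \emph{type $2$} if it is not nested.
\end{itemize}
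\end{definition}

Mixtures with a common covariance or with spherical components have type $0$. A mixture of $\N(0,\diag(1,2))$ and $\N((1,0),I)$ has type $1$. A mixture of two Gaussians has type $2$ whenever $\Sigma_1-\Sigma_2$ is indefinite. For rational parameters, the type can be found in polynomial time by semidefiniteness tests and $k$ linear programs.

\smallskip
\noindent{\bf Main properties.}

\begin{theorem}[Growth of the Hessian]\label{thm:types}
Let $p$ have type $r\in\{0,1,2\}$. Then, for every fixed $t\ge0$,
\[
\sup_{\|x\|_2\le R}\|\nabla^2\log p_t(x)\|=\Theta(R^r)\qquad\text{as }R\to\infty,
\]
with constants depending on $p$ and $t$. For $r\ge1$, the same holds with $\lambda_{\max}$ in place of the norm. In particular, $L(p_t)<\infty$ if and only if $p$ has type $0$.
\end{theorem}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $p$ be a $k$-mixture of Gaussians with $L(p)<\infty$. Then $p$ is nested, and for every $i\in S$,
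\begin{align}\label{eq:rigid}
\sup_{x\in\R^d}\|\nabla\log p(x)-\nabla\log N_i(x)\|_2\le 2k\sqrt{\pi L(p)}.
\end{align}
Moreover, for all $i\in S$ and $j\in[k]$,
\begin{align}\label{eq:w2}
L(p)\ge\frac{\big(W_2(N_i,N_j)-\sqrt{2\sigma_{\max}\log(1/\alpha_j)}\big)_+^2}{16\pi k^2\sigma_{\max}^2}.
\end{align}
\end{theorem}

Thus a smooth Gaussian mixture is a log-Lipschitz perturbation of one of its own components. The results of~\cite{bp24} for such perturbations therefore apply to it, with constants depending only on $k$, $L(p)$ and $\sigma_{\max}$. Both theorems are proved in Appendix~\ref{sec:k}.

\begin{remark}
Remark 3.4 of~\cite{lssz24} suggests that the Lipschitz constant improves as $d$ grows. The global constant can be forced to grow with $d$. Suppose the weights are equal, $\Sigma_*=I$, and some $\Sigma_j=I/4$. Then $W_2(N_i,N_j)\ge\sqrt d/2$ for $i\in S$. For $d\ge32\log k$, Eq.~\eqref{eq:w2} gives $L(p)\ge d/(256\pi k^2)$, whatever the remaining components are.
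\end{remark}

\begin{theorem}[Hardness, informal version of Theorem~\ref{thm:hard:formal}]\label{thm:hard:informal}
Fix $c>0$. Consider type-$0$ mixtures with equal weights, $\|\mu_i\|_2\le0.1$ and $0.99I\preceq\Sigma_i\preceq I$. It is NP-hard to distinguish between the following two cases.
\begin{itemize}
\item For all $t\ge0$, $p_t$ is strongly log-concave and $L(p_t)\le1.01$.
\item For all $t\ge0$, $L(p_t)\ge 2^{k^c}e^{-2t}-1$.
\end{itemize}
\end{theorem}

\section{Diffusion Model and Smoothness Assumptions}\label{sec:diffusion}

The Ornstein--Uhlenbeck process $\mathrm dx_t=-x_t\,\mathrm dt+\sqrt2\,\mathrm dw_t$ has marginal $p_t$ equal to the law of $a_tx_0+b_tz$. Here $a_t=e^{-t}$, $b_t=\sqrt{1-e^{-2t}}$, and $x_0\sim p$ and $z\sim\N(0,I)$ are independent. We also use the heat flow $\bar p_\tau:=p*\N(0,\tau I)$. Rescaling gives
\begin{align}\label{eq:scale}
\nabla^2\log p_t(x)=(1+\tau)\,(\nabla^2\log\bar p_\tau)(x/a_t),\qquad\tau=e^{2t}-1.
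\end{align}
Each solver guarantee in~\cite[Section 5]{lssz24} relies on one of two assumptions.

\begin{assumption}[Smooth trajectory \cite{ccl22,cll23,ccl23}]\label{ass:all}
We have $\sup_{t\ge0}L(p_t)<\infty$.
\end{assumption}

\begin{assumption}[Smooth data \cite{cll23}]\label{ass:zero}
We have $L(p_0)<\infty$.
\end{assumption}

For general densities, the first constant is not bounded by any function of the second~\cite[Theorem 5]{hz25}.

\section{Main Result for the Diffusion Process}\label{sec:main}

\subsection{Upper bound}

Our upper bound does not need the components to be Gaussian. It is proved in Appendix~\ref{sec:together}.

\begin{theorem}[Propagation of smoothness]\label{thm:upper}
Suppose that:
\begin{itemize}
\item $p=\sum_{i=1}^k\exp(q_i)$ is a probability density on $\R^d$ with $L(p)<\infty$;
\item each $q_i$ is $C^2$ and $\nabla^2q_i\preceq-I/\sigma$, where $\sigma\in(0,\infty]$.
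\end{itemize}
Then we have
\[
\sup_{\tau\ge0}L(\bar p_\tau)\le32k^2L(p),\qquad
\sup_{t\ge0}L(p_t)\le32k^2\max\{1,\sigma\}L(p)+3.
\]
For a Gaussian mixture one can take $\sigma=\sigma_{\max}$.
\end{theorem}

The idea is as follows. Along a line, the slope of $\log p$ can rise only when the posterior weight moves from one component to another. Smoothness lets each component account for a rise of only $O(\sqrt L)$. The slope therefore rises by $O(k\sqrt L)$ between any two points, however far apart they are. This controls the posterior covariance at every noise level.

\subsection{Lower bound}

\begin{theorem}[Sharpness, informal version of Theorem~\ref{thm:lower:formal}]\label{thm:lower:informal}
For all $k\ge8$, $\sigma>0$ and $L\ge13/\sigma$, there is a $k$-mixture of Gaussians on $\R$ with $\sigma_{\max}=\sigma$, $L(p_0)\le L$ and
\[
\sup_{t\ge0}L(p_t)=\Omega(k^2\max\{1,\sigma\}L).
\]
In $\R^2$, there are equal-weight $k$-mixtures with $\frac23I\preceq\Sigma_i\preceq I$, $L(p_0)=O(1)$ and $\sup_tL(p_t)=\Omega(k^2)$.
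\end{theorem}

\subsection{Application to solver guarantees}

Theorems~\ref{thm:types}, \ref{thm:upper} and~\ref{thm:lower:informal} together give the following.

\begin{corollary}
For a $k$-mixture of Gaussians, Assumptions~\ref{ass:all} and~\ref{ass:zero} are both equivalent to having type $0$. In that case, Assumption~\ref{ass:all} holds with constant $32k^2\max\{1,\sigma_{\max}\}L(p_0)+3$, and $k^2$ cannot be replaced by $o(k^2)$.
\end{corollary}

So the smoothness hypotheses behind the $\mathsf{DDPM}$, $\mathsf{DPOM}$ and $\mathsf{DPUM}$ guarantees of~\cite{lssz24} are satisfied exactly for type $0$. For types $1$ and $2$ they fail for every finite constant, and early stopping does not restore them.

\section{Tools From Earlier Work}\label{sec:tools}

\begin{theorem}[Pr\'ekopa--Leindler \cite{pre73}]\label{thm:pl}
Let $f,g,h:\R^d\to[0,\infty)$ be measurable, with $f(x+v)g(x-v)\le h(x)^2$ for all $x,v$. Then $\int f\cdot\int g\le(\int h)^2$.
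\end{theorem}

\begin{theorem}[Brascamp--Lieb and Cram\'er--Rao; see \cite{cp23}]\label{thm:bl}
If a density $\nu$ satisfies $0\prec\alpha I\preceq-\nabla^2\log\nu\preceq\beta I$ on $\R^d$, then $I/\beta\preceq\Cov(\nu)\preceq I/\alpha$.
\end{theorem}

\begin{theorem}[Talagrand \cite{tal96}]\label{thm:tal}
If $N$ is Gaussian with covariance at most $\sigma I$, then $W_2(\nu,N)^2\le2\sigma\,\mathrm{KL}(\nu\|N)$ for every probability measure $\nu$.
\end{theorem}

\begin{theorem}[Motzkin--Straus \cite{ms65}]\label{thm:ms}
If a graph has adjacency matrix $B$ and clique number $m$, then the maximum of $x^\top Bx$ over probability vectors $x$ is $1-1/m$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

The global Lipschitz constant of a Gaussian mixture is finite exactly when one covariance dominates and the means satisfy Eq.~\eqref{eq:hull}. When it is finite, it survives the diffusion at a worst-case cost of order $k^2$ in any dimension. Unless $\mathsf P=\mathsf{NP}$, no efficiently computable formula captures its value.

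\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\noindent{\bf Roadmap.}
Section~\ref{sec:limit} states the limitations, and Section~\ref{sec:prelim} collects elementary facts. Section~\ref{sec:line} proves the key one-dimensional lemma. Section~\ref{sec:k} applies it to Gaussian mixtures, and Section~\ref{sec:together} to the diffusion. Section~\ref{sec:examples} gives the matching examples, and Section~\ref{sec:hard} proves hardness.

\section{Limitations}\label{sec:limit}

The global Lipschitz constant can be determined by regions of very small probability, as it is in our examples. Our lower bounds therefore limit analyses based on this constant. They are not lower bounds on the cost of sampling, and they do not contradict the local inequality of~\cite{lssz24}. The hardness result needs $k$, $d$ and the bit length of the parameters to grow. We have not optimized numerical constants.

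\section{Preliminary}\label{sec:prelim}

The first two facts follow by direct calculation.

\begin{fact}[Hessian of a mixture]\label{fac:hess}
Let $F=\log\sum_i\exp(q_i)$ with $q_i\in C^2$, and let $w_i=\exp(q_i-F)$ be the posterior weights. Then
\[
\nabla^2F=\sum_iw_i\nabla^2q_i+\Cov_{i\sim w}(\nabla q_i).
\]
The last term is positive semidefinite. Its norm is at most its trace, which is at most $\sum_iw_i\|\nabla q_i\|_2^2$.
\end{fact}

\begin{fact}[Natural parameters]\label{fac:natural}
Let $\phi$ be the standard Gaussian density. For $D\succeq0$, let $N_{u,D}$ be the Gaussian density with covariance $(I+D)^{-1}$ and mean $(I+D)^{-1}u$. Then
\[
N_{u,D}(x)=\phi(x)\exp\big(c+\langle u,x\rangle-\tfrac12x^\top Dx\big),
\]
where
\[
c=\tfrac12\log\det(I+D)-\tfrac12u^\top(I+D)^{-1}u\in\big[-\tfrac12\|u\|_2^2,\ \tfrac12\tr[D]\big].
\]
At time $t$, this density becomes $N_{a_tEu,\,a_t^2DE}$ with $E=(I+b_t^2D)^{-1}$. In particular, neither $\|u\|_2$ nor $\tr[D]$ increases.
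\end{fact}

The next fact is standard; compare~\cite[Lemma 6]{wwy24}.

\begin{fact}[Hessian along the heat flow]\label{fac:heat}
Let $\tau>0$ and $\nu_x(y)\propto p(y)\exp(-\|x-y\|_2^2/(2\tau))$. Then
\[
\nabla^2\log\bar p_\tau(x)=\Cov(\nu_x)/\tau^2-I/\tau.
\]
If $-\beta I\preceq\nabla^2\log p\preceq\Lambda I$ with $\Lambda\in\R$ and $\Lambda\tau<1$, then
\[
-\frac{\beta}{1+\beta\tau}I\preceq\nabla^2\log\bar p_\tau\preceq\frac{\Lambda}{1-\Lambda\tau}I.
\]
\end{fact}

\begin{proof}
The identity follows by differentiating under the integral. For the inequalities, apply Theorem~\ref{thm:bl} with $(1/\tau-\Lambda)I\preceq-\nabla^2\log\nu_x\preceq(1/\tau+\beta)I$.
\end{proof}

\begin{fact}[Discrete Gaussian]\label{fac:discrete}
If $w_j\propto\exp(\theta j-cj^2/2)$ on $[m]$, with $\theta\in\R$ and $c\ge1/2$, then $\Var_{j\sim w}(j)\le13$.
\end{fact}

\begin{proof}
Let $j_0$ be a mode. The second differences of $\log w_j$ equal $-c$, so $w_{j_0\pm n}\le e^{-n(n-1)/4}$. Hence $\E[(j-j_0)^2]\le2\sum_{n\ge1}n^2e^{-n(n-1)/4}<13$.
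\end{proof}

\section{One-Dimensional Case}\label{sec:line}

This lemma bounds the rise of the slope independently of the length of the interval.

\begin{lemma}[Slope lemma]\label{lem:slope}
Suppose that:
\begin{itemize}
\item $q_1,\dots,q_k$ are concave $C^2$ functions on $[a,b]$, and $F=\log\sum_{i=1}^k\exp(q_i)$;
\item $F''\le\Lambda$ on $[a,b]$, where $\Lambda>0$.
\end{itemize}
Then we have $F'(b)-F'(a)\le k\sqrt{2\pi\Lambda}$.
\end{lemma}

\begin{proof}
We may assume $F'(a)<F'(b)$. Let $J=(F'(a),F'(b))$. We parametrize points by their slope $\theta\in J$, and show that each posterior weight lies under a Gaussian function of $\theta$.

For $\theta\in J$, let $s_\theta$ be the smallest minimizer of $F(s)-\theta s$ on $[a,b]$. The derivative of this function is negative at $a$ and positive at $b$. So $s_\theta$ is interior and $F'(s_\theta)=\theta$. For $\theta,\eta\in J$, adding the two minimality inequalities gives $(\theta-\eta)(s_\theta-s_\eta)\ge0$. Thus $s_\theta$ increases with $\theta$, and $F''\le\Lambda$ gives $|\theta-\eta|\le\Lambda|s_\theta-s_\eta|$.

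It follows that $s:=s_\theta-(\theta-\eta)/\Lambda$ lies between $s_\eta$ and $s_\theta$. We have
\begin{align}\label{eq:taylor}
F(s_\eta)-\eta s_\eta\le F(s)-\eta s\le F(s_\theta)-\eta s_\theta-\frac{(\theta-\eta)^2}{2\Lambda},
\end{align}
where the first step uses the minimality of $s_\eta$, and the second step is Taylor's formula at $s_\theta$ with $F''\le\Lambda$.

Let $V_i(\theta):=F(s_\theta)-q_i(s_\theta)\ge0$. Concavity gives $q_i(s_\theta)\le q_i(s_\eta)+q_i'(s_\eta)(s_\theta-s_\eta)$. Combining this with Eq.~\eqref{eq:taylor} and $V_i(\eta)\ge0$, we get
\begin{align}\label{eq:V}
V_i(\theta)\ge(\eta-q_i'(s_\eta))(s_\theta-s_\eta)+\frac{(\theta-\eta)^2}{2\Lambda}.
\end{align}
The function $\eta\mapsto\eta-q_i'(s_\eta)$ is strictly increasing on $J$. So there is a point $\theta_i$ in the closure of $J$ such that this function is negative for $\eta<\theta_i$ and positive for $\eta>\theta_i$. If $\eta$ lies strictly between $\theta_i$ and $\theta$, the product in Eq.~\eqref{eq:V} is nonnegative. Letting $\eta\to\theta_i$ gives $V_i(\theta)\ge(\theta-\theta_i)^2/(2\Lambda)$, which also holds when $\theta=\theta_i$.

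The posterior weights sum to one. Therefore, for every $\theta\in J$,
\[
1=\sum_{i=1}^k\exp(-V_i(\theta))\le\sum_{i=1}^k\exp\Big(-\frac{(\theta-\theta_i)^2}{2\Lambda}\Big).
\]
Integrating over $J$ shows that its length is at most $k\sqrt{2\pi\Lambda}$.
\end{proof}

\begin{lemma}[Second differences]\label{lem:second}
Let $F=\log\sum_{i=1}^k\exp(q_i)$, where the $q_i$ are concave $C^2$ functions on $\R^d$. If $\Lambda>0$ and $\nabla^2F\preceq\Lambda I$ on the segment $[x-v,x+v]$, then
\[
\Delta:=F(x+v)+F(x-v)-2F(x)\le k\sqrt{2\pi\Lambda}\,\|v\|_2.
\]
Consequently, if $\Delta>0$, then $\lambda_{\max}(\nabla^2F)\ge\Delta^2/(2\pi k^2\|v\|_2^2)$ somewhere on the segment.
\end{lemma}

\begin{proof}
For $v\ne0$, let $g(s)=F(x+sv/\|v\|_2)$. Then $\Delta=\int_0^{\|v\|_2}(g'(s)-g'(-s))\,\mathrm ds$, and Lemma~\ref{lem:slope} bounds the integrand. For the last claim, take $\Lambda$ to be the maximum of $\lambda_{\max}(\nabla^2F)$ on the segment, which is positive when $\Delta>0$.
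\end{proof}

\section{The Case of \texorpdfstring{$k$}{k} Gaussians}\label{sec:k}

In this section $P_i:=\Sigma_i^{-1}$. Asymptotic notation refers to $R\to\infty$. Constants, including $C$, may depend on the mixture and on fixed auxiliary vectors.

\subsection{Mixtures that are not nested}

\begin{lemma}\label{lem:type2}
If $p$ has type $2$, then on the ball of radius $R$ we have $\sup\|\nabla^2\log p\|=O(R^2)$ and $\sup\lambda_{\max}(\nabla^2\log p)=\Omega(R^2)$.
\end{lemma}

\begin{proof}
The upper bound follows from Fact~\ref{fac:hess}, since the component scores are affine.

Let $Q(x):=\min_ix^\top P_ix$. We first show that $Q$ is not convex. Suppose it is. Choose $x$ at which distinct matrices $P_i$ give distinct values, and say $P_1$ attains the minimum there. On any line $x+sv$, the function $Q$ is continuous and consists of finitely many polynomial pieces of degree at most two.

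Suppose it switches at $s_0$ from a polynomial $g$ to a different polynomial $h$. Since $Q$ is a minimum, $h-g$ changes sign from positive to negative at $s_0$. It has degree at most two, so this root is simple and $h'(s_0)<g'(s_0)$. This contradicts convexity. Hence there is no switch on any line through $x$, and $Q(y)=y^\top P_1y$ for all $y$. Then $P_1\preceq P_i$ for all $i$, so the mixture is nested, a contradiction.

Since $Q$ is continuous and not convex, there are $x,v$ with $Q(x+v)+Q(x-v)<2Q(x)$. For fixed $y$ we have $\log p(Ry)=-R^2Q(y)/2+O(R)$. So the second difference of $\log p$ at $Rx$ with step $Rv$ is $\Omega(R^2)$. Lemma~\ref{lem:second} gives a point of norm $O(R)$ at which $\lambda_{\max}(\nabla^2\log p)=\Omega(R^2)$.
\end{proof}

\subsection{Nested mixtures}

For a nested mixture, let $P_*:=\Sigma_*^{-1}$, and let $F$ be the logarithm of the ratio of $p$ to the density of $\N(0,\Sigma_*)$. Then $\nabla^2\log p=\nabla^2F-P_*$ and $F=\log\sum_i\exp(q_i)$, where
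\[
q_i(x)=c_i+\langle u_i,x\rangle-\tfrac12x^\top D_ix,\qquad u_i:=P_i\mu_i,\qquad D_i:=P_i-P_*\succeq0.
\]
Note that $D_i=0$ exactly when $i\in S$. Let $U:=\conv\{u_i:i\in S\}$. For any vector $\bar\mu$ we have
\[
u_j-P_*\bar\mu=D_j\mu_j+P_*(\mu_j-\bar\mu),\qquad\Sigma_*D_j\Sigma_j=\Sigma_*-\Sigma_j.
\]
So $u_j-P_*\bar\mu\in\range(D_j)$ if and only if $\mu_j-\bar\mu\in\range(\Sigma_*-\Sigma_j)$. Thus Eq.~\eqref{eq:hull} is equivalent to
\begin{align}\label{eq:hull2}
u_j\in U+\range(D_j)\quad\text{for all }j\in[k].
\end{align}

\begin{lemma}\label{lem:nested_upper}
On the ball of radius $R$, we have $\|\nabla^2F\|=O(1)$ for type $0$, and $\|\nabla^2F\|=O(R)$ for type $1$.
\end{lemma}

\begin{proof}
Let $z_j:=\|D_j^{1/2}x\|_2$, so that $\|\nabla q_j(x)\|_2^2\le C(1+z_j^2)$. By Fact~\ref{fac:hess}, it suffices to bound $w_jz_j^2$. For every $\bar u\in U$ we have $F(x)\ge\max_{i\in S}q_i(x)\ge\langle\bar u,x\rangle-C$. Hence
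\[
w_j\le\min\big\{1,\ C\exp(\langle u_j-\bar u,x\rangle-z_j^2/2)\big\}.
\]
For type $0$, choose $\bar u$ with $u_j-\bar u\in\range(D_j)$. Then $\langle u_j-\bar u,x\rangle\le Cz_j$, so $w_jz_j^2$ is bounded.

For type $1$, use $\langle u_j-\bar u,x\rangle\le CR$. If $z_j^2\le4CR$, then $w_jz_j^2\le4CR$. Otherwise $w_jz_j^2\le Cz_j^2\exp(-z_j^2/4)=O(1)$.
\end{proof}

\begin{lemma}\label{lem:type1}
If $p$ has type $1$, then $\sup\lambda_{\max}(\nabla^2F)=\Omega(R)$ on the ball of radius $R$.
\end{lemma}

\begin{proof}
Let $j$ violate Eq.~\eqref{eq:hull2}. Separating $u_j$ from the closed convex set $U+\range(D_j)$ gives $v\in\ker D_j$ with
\[
\delta:=\langle u_j,v\rangle-\beta>0,\qquad\text{where }\beta:=\max_{i\in S}\langle u_i,v\rangle.
\]
Choose $\omega$ outside the proper subspaces $\ker D_i$, $i\notin S$. Scale it so that $\frac12\omega^\top D_i\omega\ge\langle u_i,v\rangle-\beta$ for all $i\notin S$. Let $x_n:=Rv+n\sqrt R\,\omega$. For $n\in\{1,2\}$, we have three cases.
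\begin{itemize}
\item If $i\in S$, then $q_i(x_n)=R\langle u_i,v\rangle+O(\sqrt R)$.
\item If $i\notin S$ and $D_iv=0$, then $q_i(x_n)\le\beta R+O(\sqrt R)$ by the choice of $\omega$.
\item If $D_iv\ne0$, then $q_i(x_n)=-\Omega(R^2)$.
\end{itemize}
Hence $F(x_1)$ and $F(x_2)$ both equal $\beta R+O(\sqrt R)$. On the other hand, $F(x_0)\ge q_j(x_0)=(\beta+\delta)R+c_j$. The second difference at $x_1$ with step $\sqrt R\,\omega$ is therefore at least $\delta R-O(\sqrt R)$. Lemma~\ref{lem:second} gives a point of norm $O(R)$ at which $\lambda_{\max}(\nabla^2F)=\Omega(R)$.
\end{proof}

\subsection{Proofs of the main properties}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
By Fact~\ref{fac:closure}, passing from $p$ to $p_t$ multiplies the means by $a_t$ and the differences of covariances by $a_t^2$. So $p_t$ has the same type as $p$. Apply Lemmas~\ref{lem:type2}, \ref{lem:nested_upper} and~\ref{lem:type1} to $p_t$. The lower bound $\Omega(1)$ for type $0$ holds because $\log p_t$ is not affine.
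\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Write $L=L(p)$ and $K=2k\sqrt{\pi L}$. The mixture is nested by Theorem~\ref{thm:types}. Fix $i\in S$ and let $G:=\log(p/N_i)$. Then $\exp(G)$ is a sum of $k$ exponentials of concave quadratics, and $G\ge\log\alpha_i$.

For a unit vector $\omega$ we have $G(R\omega)=O(R)$, so $\log p(R\omega)=-R^2\omega^\top P_*\omega/2+O(R)$. Since $\nabla^2\log p\succeq-LI$, this forces $P_*\preceq LI$. Hence $\nabla^2G=\nabla^2\log p+P_*\preceq2LI$.

Suppose $\|\nabla G(x)\|_2>K$ at some $x$. Consider the ray from $x$ in the direction of $-\nabla G(x)$. By Lemma~\ref{lem:slope} with $\Lambda=2L$, the slope of $G$ on this ray never exceeds $-\|\nabla G(x)\|_2+K<0$. Then $G\to-\infty$, which contradicts $G\ge\log\alpha_i$. This proves Eq.~\eqref{eq:rigid}.

Let $W:=W_2(N_i,N_j)$. We have
\begin{align*}
\frac{W^2}{2\sigma_{\max}}
\le\mathrm{KL}(N_j\|N_i)
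\le\log\frac1{\alpha_j}+\E_{N_j}[G]
\le\log\frac1{\alpha_j}+KW+\E_{N_i}[G]
\le\log\frac1{\alpha_j}+KW,
\end{align*}
where the first step is Theorem~\ref{thm:tal}, the second step uses $\alpha_jN_j\le p$, the third step uses that $G$ is $K$-Lipschitz, and the last step uses $\E_{N_i}[G]=-\mathrm{KL}(N_i\|p)\le0$. Solving the quadratic inequality gives $W\le2\sigma_{\max}K+\sqrt{2\sigma_{\max}\log(1/\alpha_j)}$, which is Eq.~\eqref{eq:w2}.
\end{proof}

\section{Putting It Together Along the Diffusion}\label{sec:together}

This lemma turns the bound on second differences into a covariance bound.

\begin{lemma}\label{lem:cov}
Let $K,s>0$, and let $\nu$ be a positive density on $\R^d$ with finite second moment. Suppose that, for all $y,v$,
\[
\log\nu(y+v)+\log\nu(y-v)-2\log\nu(y)\le K\|v\|_2-\|v\|_2^2/s.
\]
Then we have $\Cov(\nu)\preceq(2K^2s^2+4s)I$.
\end{lemma}

\begin{proof}
Fix a unit vector $\omega$. Let $f(y)=\nu(y)e^{K\langle\omega,y\rangle/2}$ and $g(y)=\nu(y)e^{-K\langle\omega,y\rangle/2}$. Then
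\[
f(y+v)g(y-v)\le\nu(y)^2\exp(2K\|v\|_2-\|v\|_2^2/s)\le\nu(y)^2\exp(K^2s).
\]
Let $Y,Y'$ be independent samples from $\nu$. Put $\zeta=\langle\omega,Y-Y'\rangle$ and $V=\Var\langle\omega,Y\rangle=\E[\zeta^2]/2$. We have
\[
\cosh(K\sqrt{V/2})\le\E[\cosh(K\zeta/2)]=\int f\cdot\int g\le\exp(K^2s),
\]
where the first step is Jensen's inequality for the convex function $z\mapsto\cosh\sqrt z$, the second step uses the symmetry of $\zeta$, and the last step is Theorem~\ref{thm:pl}.

For $z\ge0$ we have $\tanh z\ge z/\sqrt{1+z^2}$, because $\sinh z\ge z$. Integrating gives $\log\cosh z\ge\sqrt{1+z^2}-1$. Hence $1+K^2V/2\le(1+K^2s)^2$, that is, $V\le2K^2s^2+4s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $L=L(p)$, $\rho=1/\sigma$ and $K=2k\sqrt{\pi L}$. For a unit vector $\omega$ we have
\[
-LR^2/2-O(R)\le\log p(R\omega)\le-\rho R^2/2+O(R),
\]
so $\rho\le L$. The function $F(y)=\log p(y)+\rho\|y\|_2^2/2$ therefore satisfies the hypotheses of Lemma~\ref{lem:second} with $\Lambda=2L$. Its second differences are at most $K\|v\|_2$.

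Let $\nu_x$ be as in Fact~\ref{fac:heat}, and let $s=\tau/(1+\rho\tau)$. Then $\log\nu_x(y)$ equals $F(y)-\|y\|_2^2/(2s)$ plus an affine function of $y$. So Lemma~\ref{lem:cov} applies to $\nu_x$. By Fact~\ref{fac:heat} and $s\le\tau$,
\begin{align}\label{eq:long}
-\frac1\tau I\preceq\nabla^2\log\bar p_\tau\preceq\Big(\frac{8\pi k^2L}{(1+\rho\tau)^2}+\frac3\tau\Big)I.
\end{align}

{\bf Case 1: $\tau\le1/(2L)$.} The second part of Fact~\ref{fac:heat} gives $L(\bar p_\tau)\le2L$. By Eq.~\eqref{eq:scale}, $L(p_t)\le2L+1$.

{\bf Case 2: $\tau>1/(2L)$.} Eq.~\eqref{eq:long} gives $L(\bar p_\tau)\le8\pi k^2L+6L\le32k^2L$. Since $(1+\tau)/(1+\rho\tau)^2\le\max\{1,\sigma\}$, Eqs.~\eqref{eq:scale} and~\eqref{eq:long} give
\[
L(p_t)\le8\pi k^2\max\{1,\sigma\}L+6L+3\le32k^2\max\{1,\sigma\}L+3.\qedhere
\]
\end{proof}

\section{Calculation for the Matching Examples}\label{sec:examples}

In both examples, the posterior at time zero is concentrated on a few neighboring indices at every point. At a later time, there is a point where it is spread over all indices.

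\begin{theorem}[Formal version of Theorem~\ref{thm:lower:informal}]\label{thm:lower:formal}
\leavevmode
\begin{itemize}
\item {\bf Part 1.} Let $k\ge8$, $\sigma>0$ and $L\ge13/\sigma$. There is a $k$-mixture $p$ on $\R$ with all variances equal to $\sigma$ such that $L(p)\le L$ and, for $t=\frac12\log(1+\sigma)$,
\[
L(\bar p_\sigma)\ge k^2L/1248,\qquad L(p_t)\ge(1+\sigma)k^2L/1248.
\]
For every $i$, the left side of Eq.~\eqref{eq:rigid} is at least $\frac{k-1}2\sqrt{L/13}$.
\item {\bf Part 2.} Let $k$ be even. There is an equal-weight $k$-mixture $p$ on $\R^2$ with $\frac23I\preceq\Sigma_i\preceq I$ such that $L(p)\le39$ and $L(p_t)\ge k^2/288-2$ for $t=\frac12\log2$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.}
Let $h=\sqrt{L/13}$, so that $\sigma h^2\ge1$. For $j\in[k]$, take $\mu_j=\sigma hj$ and $\alpha_j\propto\exp(\mu_j^2/(4\sigma))$. The posterior weights at $x$ are $w_j\propto\exp(hxj-\sigma h^2j^2/4)$. Facts~\ref{fac:hess} and~\ref{fac:discrete} give
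\[
(\log p)''(x)=-1/\sigma+h^2\Var_w(j)\in[-L,L].
\]
The components of $\bar p_\sigma$ have variance $2\sigma$, so its posterior weights at $x=0$ are uniform. We have
\[
(\log\bar p_\sigma)''(0)=-\frac1{2\sigma}+\frac{h^2}4\cdot\frac{k^2-1}{12}\ge\frac{h^2(k^2-25)}{48}\ge\frac{k^2L}{1248},
\]
where the second step uses $1/\sigma\le h^2$, and the last step uses $k\ge8$. Eq.~\eqref{eq:scale} gives the bound for $p_t$. Finally, $(\log p)'-(\log N_i)'=h(\E_w[j]-i)$. The mean $\E_w[j]$ tends to $1$ as $x\to-\infty$ and to $k$ as $x\to\infty$, which proves the last claim.

{\bf Proof of Part 2.}
We use a second coordinate to simulate the unequal weights of Part 1. Let $k=2m$. For $j\in[m]$, put $u_j=j^2/(2m^2)$ and $d_j=j^2/(2m^4)$. Both are at most $1/2$. In the notation of Fact~\ref{fac:natural}, the components are
\[
A_j=N_{(j,0),\,0},\qquad B_j=N_{(j,u_j),\,\diag(0,d_j)}.
\]
With $\beta=\beta(y):=1-(1-y/m^2)^2\le1$, we have
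\[
p(x,y)=\frac{\phi(x,y)}k\sum_{j=1}^me^{jx-j^2/2}\big(1+e^{c_j+j^2\beta/4}\big),\qquad c_j\in[-\tfrac18,\tfrac14].
\]

\emph{Time zero.} The last factor equals $e^{j^2\beta_+/4}$ times a number in $[e^{-1/8},1+e^{1/4}]$. The ratio of these endpoints is below $3$. So the posterior law of $j$ is at most $3$ times a law covered by Fact~\ref{fac:discrete}, with $c=1-\beta_+/2$. Hence $\Var(j)\le39$.

The exponent of $A_j/\phi$ does not depend on $y$. Let $z=j^2\beta_-/4$. The squared $y$-derivative of the exponent of $B_j/\phi$ is
\[
(j^2\beta'/4)^2=j^4(1-\beta)/(4m^4)\le1/4+z.
\]
Given $j$, the posterior probability of $B_j$ is at most $\min\{1,e^{1/4-z}\}$. So the posterior second moment of the $y$-derivative is at most $1/4+e^{-3/4}<1$. The covariance term in Fact~\ref{fac:hess} thus has trace at most $40$, and $-\frac32I\preceq\nabla^2\log p\preceq39I$.

\emph{Time $t=\frac12\log2$.} Here $a_t^2=b_t^2=1/2$. By Fact~\ref{fac:natural}, at the point $(0,m^2/a_t)$ the evolved components $A_j$ and $B_j$, divided by $\phi$, equal
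\[
e^{-j^2/4}\qquad\text{and}\qquad\exp\Big(c_j'-\frac{j^2}4+\frac{j^2}{4(1+d_j/2)}\Big),\qquad c_j'\in[-\tfrac18,\tfrac14].
\]
The first is at most $1$. Since $j^2d_j/8\le1/16$, the second lies in $[e^{-3/16},e^{1/4}]$. Each $j$ therefore has posterior probability at least $1/(3m)$, and $\Var(j)\ge(m^2-1)/36$. At this point,
\[
\partial_x^2\log p_t=-1+a_t^2\Var(j)\ge\frac{m^2-1}{72}-1\ge\frac{k^2}{288}-2.\qedhere
\]
\end{proof}

\section{Calculation for the Hardness Result}\label{sec:hard}

\subsection{Encoding a clique by quadratics}

Fix a graph on $n$ vertices with adjacency matrix $B$, and an integer $2\le s\le n$. Let $A:=(1-\frac1{s-1}){\bf1}{\bf1}^\top-B$. Its entries lie in $[-1,1]$, so $\|A\|\le n$. On $\R^n$, define
\[
f(x):=\langle{\bf1},x\rangle-\tfrac12\|x\|_2^2,
\]
and
\[
f_0:=0,\qquad f_i:=f-x_i\ \ (i\in[n]),\qquad f_{n+1}:=f+\frac{x^\top Ax}{4n}.
\]

\begin{lemma}\label{lem:clique}
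\leavevmode
\begin{itemize}
\item {\bf Part 1.} If there is no $s$-clique, then $f\le\max_if_i$ on $\R^n$.
\item {\bf Part 2.} If there is an $s$-clique, then $f(\xi)\ge\max_if_i(\xi)+1/(8n^3)$ for some $\xi$ with $\|\xi\|_2\le1$.
\item {\bf Part 3.} Each $g\in\{f,f_1,\dots,f_{n+1}\}$ satisfies $\frac12I\preceq-\nabla^2g\preceq\frac32I$, $\|\nabla g(0)\|_2^2\le n$, and $\|\nabla g\|_2^2\le3(n-g)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} If some $x_i\le0$, then $f_i(x)\ge f(x)$. Otherwise $x^\top Ax\ge0$ by Theorem~\ref{thm:ms}, and $f_{n+1}(x)\ge f(x)$.

{\bf Proof of Part 2.} Let $v$ be the uniform probability vector on the clique, and let $\xi=v+{\bf1}/(6n^3)$. Then $\|\xi\|_2\le1$, $f(\xi)\ge1/2$, and $\xi_i\ge1/(6n^3)$ for all $i$. Since $v^\top Av=-1/(s(s-1))$,
\[
\xi^\top A\xi\le-\frac1{n^2}+\frac1{3n^2}+\frac1{36n^4}\le-\frac1{2n^2}.
\]
These inequalities give the required gap over $f_0$, over $f_1,\dots,f_n$, and over $f_{n+1}$.

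{\bf Proof of Part 3.} The first two claims follow from the definitions and $\|A\|\le n$. Write $g(x)=\langle b,x\rangle-\frac12x^\top Tx$. Then
\[
\tfrac23\|\nabla g\|_2^2\le\nabla g^\top T^{-1}\nabla g=b^\top T^{-1}b-2g\le2n-2g.\qedhere
\]
\end{proof}

\subsection{The mixture}

\begin{theorem}[Formal version of Theorem~\ref{thm:hard:informal}]\label{thm:hard:formal}
Given a graph on $n$ vertices and integers $2\le s\le n$ and $M\ge1$, one can construct, in time polynomial in $n$ and $\log M$, a Gaussian mixture $p$ on $\R^{n+1}$ with rational parameters such that:
\begin{itemize}
\item $p$ has type $0$ and $k=n+3$ equal weights, with $\|\mu_i\|_2\le0.1$ and $0.99I\preceq\Sigma_i\preceq I$;
\item if there is no $s$-clique, then $-1.01I\preceq\nabla^2\log p_t\preceq-0.96I$ for all $t\ge0$;
\item if there is an $s$-clique, then $\sup\lambda_{\max}(\nabla^2\log p_t)\ge Me^{-2t}-1$ for all $t\ge0$.
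\end{itemize}
Consequently, for fixed $c>0$, it is NP-hard to approximate $\sup_tL(p_t)$, or $L(p_t)$ at any fixed $t$, within a factor $2^{k^c}$. Deciding whether a Gaussian mixture is log-concave is coNP-hard.
\end{theorem}

\begin{proof}
Let $\kappa=1/(10n)$ and $H=8n^3(400M+n+3)$. For $(x,y)\in\R^n\times\R$, define
\[
\ell_i(x,y):=Hf_i(\kappa x/H)\quad(0\le i\le n+1),\qquad
\ell_{n+2}(x,y):=Hf(\kappa x/H)-\frac{y^2}{200}.
\]
Write $\ell_i(z)=\langle u_i,z\rangle-\frac12z^\top D_iz$, and let $p$ be the equal-weight mixture of the $N_{u_i,D_i}$. Thus $p=\frac1k\phi\sum_i\exp(c_i+\ell_i)$, with $c_0=0$ and $\ell_0=0$. All parameters are rational and computable in the stated time.

By Part 3 of Lemma~\ref{lem:clique}, $\|u_i\|_2\le\kappa\sqrt n\le0.1$. Each $D_i$ is block diagonal in $(x,y)$, and its $x$-block has norm at most $\epsilon:=1.5\kappa^2/H$. Hence $0\preceq D_i\preceq I/100$ and $\tr[D_i]\le0.02$. This gives the bounds on the means and covariances. By Fact~\ref{fac:natural}, it also gives $|c_i|\le0.01$ at all times. The mixture is nested with $\Sigma_*=I$. For $i\ge1$, the $x$-block of $D_i$ is invertible and $u_i$ has no $y$-component. So Eq.~\eqref{eq:hull2} holds, and $p$ has type $0$.

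{\bf Case 1: there is no $s$-clique.}
Comparing with component $0$ gives $w_i\le\exp(0.01+\ell_i)$, so $w_i\cdot(\ell_i)_-\le1/2$. Part 3 of Lemma~\ref{lem:clique} gives $\|\nabla_x\ell_i\|_2^2\le3\kappa^2(n+(\ell_i)_-)$. Therefore
\[
\sum_iw_i\|\nabla_x\ell_i\|_2^2\le3\kappa^2\Big(n+\frac{n+2}2\Big)\le0.03.
\]
Only $\ell_{n+2}$ depends on $y$. By Part 1 of Lemma~\ref{lem:clique}, $w_{n+2}\le\exp(0.02-y^2/200)$. Hence
\[
w_{n+2}\cdot(\partial_y\ell_{n+2})^2\le(y/100)^2\exp(0.02-y^2/200)\le0.01.
\]
Fact~\ref{fac:hess} now gives $-1.01I\preceq\nabla^2\log p\preceq-0.96I$. By Fact~\ref{fac:heat} and Eq.~\eqref{eq:scale}, the eigenvalues of $-\nabla^2\log p_t$ lie between
\[
\frac{0.96(1+\tau)}{1+0.96\tau}\ge0.96\qquad\text{and}\qquad\frac{1.01(1+\tau)}{1+1.01\tau}\le1.01.
\]

{\bf Case 2: there is an $s$-clique.}
Take $\xi$ from Part 2 of Lemma~\ref{lem:clique}. Let $x^*=H\xi/\kappa$ and $z=(x^*,y)$. By Fact~\ref{fac:natural}, the $i$-th evolved component divided by $\phi$, evaluated at $z/a_t$, equals
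\[
\exp\big(c_i'+\langle u_i,E_iz\rangle-\tfrac12z^\top D_iE_iz\big),\qquad E_i=(I+b_t^2D_i)^{-1},\quad|c_i'|\le0.01.
\]
On the $x$-block we have $\|I-E_i\|\le\epsilon$, and $\epsilon\|x^*\|_2\le1.5\kappa$. So the terms involving $x^*$ differ from $\ell_i(x^*,0)$ by at most $1.5\kappa(\kappa\sqrt n+0.75\kappa)\le0.01$. Separating the last component from the others, we obtain
\[
\psi(y):=\log\frac{p_t(z/a_t)}{\phi(z/a_t)}=\log\big(Z_0+Z_1e^{-\eta y^2/2}\big),\qquad\eta=\frac1{100+b_t^2}\ge\frac1{200}.
\]
Here $Z_0,Z_1>0$ do not depend on $y$, and
\[
\log\frac{Z_1}{Z_0}\ge\frac H{8n^3}-\log(n+2)-0.04\ge400M+1.
\]
Choose $y$ with $\eta y^2=2\log(Z_1/Z_0)$, so that the two terms are equal. By Fact~\ref{fac:hess},
\[
\psi''(y)=\frac{\eta^2y^2}4-\frac\eta2=\frac\eta2\Big(\log\frac{Z_1}{Z_0}-1\Big)\ge M.
\]
Hence $(\partial_y^2\log p_t)(z/a_t)=a_t^2\psi''(y)-1\ge Me^{-2t}-1$.

Finally, deciding whether an $s$-clique exists is NP-hard. For fixed $c$ and $t$, we can choose $M$ with polynomially many bits so that $Me^{-2t}-1>1.01\cdot4^{k^c}$. An approximation within a factor $2^{k^c}$ then separates the two cases. For $M=2$, the density $p$ is log-concave exactly when there is no $s$-clique.
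\end{proof}

\end{document}
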